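\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Random controls in a follow-up study remove the price of the primary search in replicability analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Follow-up studies examine only the most promising features of a primary study. We find the exact asymptotic limit that this design puts on the power of any replicability analysis with false discovery rate (FDR) control, when the follow-up is highly powered. The limit can be a small fraction of the signals followed up. It disappears if a few features drawn at random are followed up too. With $K$ candidates containing $N\ll K$ signals, about $K/(eqN)$ extra features are necessary and sufficient at a small level $q$, however large the primary search. For the new design we give $r$-values that control the FDR in finite samples, under any dependence in the primary study and any selection below a fixed cut-off. In a sparse Gaussian model they attain the power of the Bayes oracle.
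\end{abstract}

{\em A finding is replicated if it is real in both the primary and the follow-up study. Existing methods therefore require its primary $p$-value to survive a correction for the whole primary search, and many findings that the follow-up confirms are lost. We prove that with the usual design no analysis can avoid a loss of this kind, and that a small change in the design avoids it.}
\vspace{0.5cm}

We consider a primary study that scans $m$ features, such as the single nucleotide polymorphisms (SNPs) of a genome-wide association study (GWAS), and a follow-up study that re-examines about $K\ll m$ of them. The aim is to identify the features with signal in both.

Heller, Bogomolov and Benjamini \cite{HBB}, building on \cite{BH13}, introduced the $r$-value for this purpose: the smallest FDR level at which a feature is declared replicated. Their method divides the level between the two studies and adjusts the primary $p$-values for all $m$ features. It softens the adjustment with a guessed lower bound $l_{00}$ on the fraction $f_{00}$ of features that are null in both studies, a fraction which they note cannot be estimated in this design. Its guarantee requires a stable selection rule, and either independent primary $p$-values or a conservative modification. We ask which of these costs belong to replicability itself, and which belong only to the design.

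{\bf Why the primary search is paid for.} Features that are null in the follow-up study can be screened out by their follow-up $p$-values. The difficulty comes from features that are null in the primary study only, which we call {\it impostors}. An impostor is selected by luck and then passes the follow-up test on its merits. If a fraction $\delta$ of all features are impostors, about $K\delta$ of them are selected. Usually $\delta$ is tiny, but the promising features cannot show this, because among them impostors look like weak true signals.

{\bf Random controls.} Features drawn at random can show it. If their follow-up $p$-values look null, then impostors are rare. We propose to follow up a few such {\it controls}, compute an inflation factor from them, and apply the Benjamini--Hochberg (BH) procedure \cite{BH95} to the inflated follow-up $p$-values of the candidates. The level is not divided, nothing is guessed, and the primary $p$-values serve only for selection.

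Theorem 1 shows that this controls the FDR for replicability. Theorem 2 gives the best power of any analysis with any given number of extra features, however they are chosen. Theorem 3 shows that the proposal matches the Bayes oracle, and Theorem 4 extends it from BH to other procedures.

\section{Assessing replicability with random controls}

Partition the features into blocks that are independent in the follow-up study. In GWAS these would be blocks of linkage disequilibrium. For independent features, and for item 3 of Theorem 1, each feature can be its own block.

\subsection{Design and computation of $r$-values}
\begin{enumerate}
\item Fix in advance the budget $K<m$, the expected number of controls $n$, and a threshold $s\in(0,1)$. Put $t=K/m$. Blocks must have size at most $m/n$.
\item Independently for each block $B$, with probability $n|B|/m$ make one uniformly chosen member of $B$ a control. Let $\mathcal C$ be the set of controls.
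\item Select, by any rule, a set $\mathcal R_1$ of at most $K$ candidates. They must have primary $p$-values $p_{1j}\le t$ and lie in blocks without a control.
\item Obtain the follow-up $p$-values $p_{2j}$ for $j\in\mathcal R_1\cup\mathcal C$, and compute
$$C=\#\{j\in\mathcal C:p_{2j}\le s\},\qquad \hat\lambda=\frac{1+C}{ns}.$$
\item For $j\in\mathcal R_1$ let $w_j=\hat\lambda\max(p_{2j},s)$. The $r$-value of $i\in\mathcal R_1$ is
$$r_i=\min\Big\{1,\ \min_{j\in\mathcal R_1:\,w_j\ge w_i}\frac{Kw_j}{\mathrm{rank}(w_j)}\Big\},$$
where tied values receive their largest rank.
\end{enumerate}
The cut-off $t$ is not a significance threshold: $K$ features are expected to pass it when all features are null.

\subsection{Results}
We illustrate the computation on the GWAS of Crohn's disease in Table S2 of \cite{HBB}, where $m=635547$ and $K=126$. All but one of the 126 SNPs have $p_{1j}\le K/m$. At level $0.05$, \cite{HBB} report 52 replicated findings with $l_{00}=0.8$, and 34 with their modification for arbitrary dependence in the primary study.

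No controls were measured in that study, so the illustration is hypothetical. Take $n=200$ and $s=0.005$. Suppose that no candidate shares a block with a control, and that the published follow-up $p$-values meet the conditions of item 1 of Theorem 1. Then the number of $r$-values at most $0.05$ is 62, 58, 56 or 53 for $C=0,1,2,3$ respectively, and zero for $C\ge4$. If follow-up signals are very rare, $C$ is approximately Poisson with mean one, and $\Pr(C\le3)\approx0.98$. These counts allow arbitrary dependence in the primary study and use no guess of $f_{00}$.

\section{Derivation and properties}

As in \cite{HBB}, let $I_{00},I_{01},I_{10},I_{11}$ index the features that are null in both studies, in the primary study only, in the follow-up study only, and in neither. Thus $I_{01}$ is the set of impostors. If $R$ replicability claims are made and $R_{11}$ of them are in $I_{11}$, then
$$FDR=E\left(\frac{R-R_{11}}{\max(R,1)}\right).$$
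Let $P_{2j}$ be the $p$-value that feature $j$ would have if it were followed up, and let $F_j$ be its distribution function. Write $P_i=(P_{i1},\ldots,P_{im})$, and fix $q\in(0,1)$.

Our {\it standing assumptions} are these. Null $p$-values satisfy $\Pr(P_{ij}\le x)\le x$. The vector $P_2$ is independent of the information $\mathcal D$ available before the follow-up, which includes $P_1$. The controls are drawn independently of $(\mathcal D,P_2)$, and $\mathcal R_1$ is a function of $(\mathcal D,\mathcal C)$.

A random vector $X$ is PRDS on a set $J$ of coordinates if $\Pr(X\in U\mid X_j\le x)$ is non-decreasing in $x$ for every increasing set $U$ and every $j\in J$. This is implied by the condition of \cite{BY}, and holds for independent coordinates.

\begin{theorem}
Under any dependence within the primary study and any selection rule in Step 3, declaring as replicated the features with $r_i\le q$ gives $FDR\le q$ in each of the following cases.
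\begin{enumerate}
\item The blocks are independent in the follow-up study; for each possible value $S$ of $\mathcal R_1$, the vector $(P_{2j})_{j\in S}$ is PRDS on $S\setminus I_{11}$; and $F_j(x)/x$ is non-increasing on $(0,1]$ for every $j$.
\item The same, with the condition on $F_j$ required only for $j\in I_{01}$, when $\hat\lambda$ is replaced by $1+\hat\lambda$.
\item The follow-up $p$-values have any dependence and any non-null distributions, when $\hat\lambda$ is replaced by
$$2\max\Big\{1+\log\frac1s,\ \frac{1+C^*}{ns}\Big\},\qquad C^*=\sum_{j\in\mathcal C}\frac{s}{\max(p_{2j},s)}.$$
\end{enumerate}
\end{theorem}
See Appendix A for a proof. The PRDS condition is automatic with one candidate per block. The condition on $F_j$ in item 1 holds for two-sided $z$-tests and for $\chi^2$ and $F$ tests. Item 2 covers one-sided tests with conservative nulls.

In item 1, $\hat\lambda\to1$ in probability if $ns\to\infty$ and the fraction of follow-up signals is $o(s)$. The proposal is then essentially BH at the full level $q$ on the follow-up study alone.

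We turn to power, which we evaluate in a model where every signal is replicable. The features are independent. Each is in $I_{00}$ with probability $1-\epsilon$, with two independent uniform $p$-values. Otherwise it is in $I_{11}$, with independent $p$-values having distribution functions $A$ and $G$ and non-increasing densities $a$ and $g$. The expected number of signals that pass the cut-off is $N=m\epsilon A(t)$, and we define
$$\text{power}=E(R_{11})/N.$$
The quantities $K,n,\epsilon,A,G$ may vary with $m$. We assume that, for a fixed $\kappa\in(0,1)$,
\begin{equation}\label{regime}
t\to0,\quad N\to\infty,\quad N=O(K),\quad \frac{A(ut)}{A(t)}\to u^\kappa\ \text{ for every }u>0.
\end{equation}
By the normal tail approximation, the last condition holds for one-sided $z$-tests whose mean $\mu_1$ satisfies $\mu_1/\Phi^{-1}(1-t)\to1-\kappa$. This is the familiar situation in which a typical signal falls short of the cut-off.

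\medskip
{\noindent\bf Definition.} {\sl A strategy with $n$ extra features observes $P_1$, follows up any features with $p_{1j}\le t$ and at most $n$ others, and makes claims among the features followed up. Its choices may be sequential and randomized, and may use $\epsilon$, $A$ and $G$. For a fixed $l_{00}\in[0,1)$, it is valid if $FDR\le q$ whenever $f_{00}\ge l_{00}$, all $2m$ $p$-values are independent, the null ones are uniform, and the others have non-increasing densities.}
\medskip

This is a weak notion of validity, so the upper bound below applies to the procedures of \cite{HBB,BH13} and to any refinement of them.

\begin{theorem}
Assume (\ref{regime}) and $n=o(K)$. Let
$$h=\max\Big\{\varphi\Big(1-\varphi\frac NK\Big)^n:\ 0\le\varphi\le\min\Big(\kappa,(1-l_{00})\frac KN\Big)\Big\},$$
$$\Pi=\big[\min(1,q/h)\big]^{\min\{1,\ \kappa/(1-\kappa)\}}.$$
\begin{enumerate}
\item Every valid strategy with $n$ extra features has power at most $\Pi+o(1)$, whatever $G$ is.
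\item If $G(s)\to1$ for some $s=o(N/K)$, then power $\Pi-o(1)$ is attained by a valid strategy whose extra features are drawn uniformly at random.
\item If in addition $\liminf nN/K>1/(eq)$, then power $1-o(1)$ is attained by a strategy that has $FDR\le q$ under the standing assumptions alone.
\end{enumerate}
\end{theorem}
See Appendix B for a proof. The variable $\varphi$ is the number of selected impostors divided by $N$. The shape of the primary $p$-values bounds it by $\kappa$, and the guess bounds it by $(1-l_{00})K/N$. The factor $(1-\varphi N/K)^n$ is the chance that the controls miss all impostors. The theorem has three consequences.

First, the usual design has a ceiling. If $n=0$ and $N/K\to0$, then $h=\kappa$ for large $m$, for every $l_{00}<1$. With $\kappa=1/2$ and $q=0.05$, no valid analysis has limiting power above $0.1$, however large the follow-up sample.

Second, the number of extra features needed has a sharp threshold. Suppose $N/K\to0$ and $q<\kappa/e$. If $n\le(1-\eta)K/(eqN)$ for a fixed $\eta>0$, the choice $\varphi=eq$ gives $h\ge qe^\eta-o(1)$, so the power stays away from one. By item 3, $(1+\eta)K/(eqN)$ random controls suffice. This is a vanishing fraction of $K$. Table 1 shows the transition.

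Third, two random controls are worth at least as much as the default guess of \cite{HBB}. With $l_{00}=0$ and $n=2$ we have $h\le\min(\kappa,4K/(27N))$, whereas $l_{00}=0.8$ and $n=0$ give $h=\min(\kappa,K/(5N))$.

\begin{table}[ht]
\centering
\caption{The limit of the optimal power $\Pi$ for $q=0.05$, when $N/K\to0$ and $nN/K\to\nu$. The usual design is $\nu=0$.}
\begin{tabular}{lccccc}
\hline
 & $\nu=0$ & $\nu=2$ & $\nu=4$ & $\nu=6$ & $\nu\ge7.36$\\
\hline
$\kappa=1/4$ & 0.58 & 0.69 & 0.82 & 0.93 & 1\\
$\kappa=1/2$ & 0.10 & 0.27 & 0.54 & 0.82 & 1\\
$\kappa=3/4$ & 0.07 & 0.27 & 0.54 & 0.82 & 1\\
\hline
\end{tabular}
\end{table}

The strategies that attain $\Pi$ are tailored to the model. With somewhat more controls, the $r$-values of Section 1 are optimal for a Gaussian follow-up study of any strength. The benchmark is an oracle that knows the model, chooses its own design, and need only control the Bayes FDR in that model, as in \cite{HY}.

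\begin{theorem}
Assume (\ref{regime}) and $N/K\to0$. Let $G(y)=\Phi(\mu_2+\Phi^{-1}(y))$ for any sequence $\mu_2\ge0$, and put $\pi=\Phi\big(\mu_2-\sqrt{2\log(K/N)}\big)$.
\begin{enumerate}
\item Suppose a rule follows up at most $(1+o(1))K$ features on average, chosen sequentially in any way, and makes claims among them with $E(R-R_{11})\le qE(R)$. Then its power is at most $\pi+o(1)$.
\item Use singleton blocks, and fill $\mathcal R_1$ with the eligible features that have the smallest primary $p$-values. If $n=o(K)$, $1/n+\epsilon=o(s)$ and $s=o(N/K)$, then the $r$-values of items 1 and 2 of Theorem 1 have power at least $\pi-o(1)$. So do those of item 3, if also $s\log(1/s)=o(N/K)$ and $\log(1/s)=O(\log(K/N))$.
\end{enumerate}
\end{theorem}
See Appendix C for a proof. Since (\ref{regime}) implies $\epsilon=o(N/K)$, a threshold with $1/n+\epsilon=o(s)$ and $s=o(N/K)$ exists whenever $nN/K\to\infty$.

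\section{Variations}
\subsection{Choice of the number of controls}
Suppose that $R$ candidates have $p_{2j}\le s$. They are all declared replicated when $1+C\le qnR/K$. Thus $n=4K/(qR)$ and $s=1/n$ tolerate three significant controls where about one is expected. This is roughly the choice made in Section 1.2. A wrong forecast of $R$ affects the power but not the FDR guarantee.

\subsection{Other procedures for the follow-up study}
One may prefer a follow-up procedure that estimates the fraction of nulls, or that learns weights from the primary study. Controls turn these too into replicability procedures.

Call the {\it censored} value of a $p$-value the $p$-value itself if it is at most $s$, and one otherwise. Here $s$ need not be small. A {\it follow-up procedure} maps a level $b$ and the censored follow-up $p$-values of the candidates to a set of discoveries, and may depend on $\mathcal D$ in any way. For each value of $\mathcal D$, it must control the ordinary FDR at level $b$ whenever the underlying follow-up $p$-values are independent and the null ones are uniform.

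\begin{theorem}
In the design of Section 1, suppose that the blocks are independent in the follow-up study, each block has at most one candidate, and every $F_j$ is concave on $[0,1]$. Fix an integer $L\ge1$, and run any follow-up procedure at level
$$b=q\min\Big\{1,\ \prod_{i=1}^L\frac{ns}{C+i}\Big\}.$$
Declare its discoveries replicated if there are at least $Ks/[(1-s)Lb]$ of them, and otherwise make no claim. Then the FDR for replicability is at most $q$, under any dependence within the primary study.
\end{theorem}
See Appendix D for a proof. For fixed $s$ and $L$, we have $b\to q$ in probability if $n\to\infty$ and the fraction of follow-up signals tends to zero. A large $L$ makes the required number of discoveries an arbitrarily small fraction of $K$.

\section{Relation to other designs}
When both studies examine all features, BH can be applied to the maximum of the two $p$-values \cite{BHY}. More power is available from empirical Bayes methods \cite{HY} and from filtering \cite{BH18,Wang}; see \cite{review} for a review. The work closest to ours is that of Bogomolov and Heller \cite{BH18}, who adjust the $p$-values of each study only for the number of features selected by the other. The insight that sparsity in one study reduces the multiplicity in the other is theirs. Their method needs the complete second study, divides the level, and pays harmonic factors under arbitrary dependence. We show that a small random sample can stand in for the complete study, and determine how small. For the follow-up design, \cite{HBBS} extends \cite{HBB} to two-sided hypotheses and keeps the adjustment for all $m$ features.

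Genomic control \cite{DR} and tests against negative controls \cite{GZ} use markers taken to be null in order to repair a null distribution. Our controls are not assumed null, and their purpose is to bound the frequency of signal. In \cite{Leek}, a random sample of the significant features is followed up to validate a list of discoveries, whereas we sample from all features.

Our proofs borrow the telescoping argument of \cite{BY}, the bounding of $1/R$ through self-consistency \cite{BR}, and the addition of one to a count in order to bound its inverse moment \cite{STS}. The alternative model in Appendix B is a two-study form of the observation in \cite{GW} that a uniform component of a non-null density cannot be told from the null.

\section{Discussion}
When signals are rare, the adjustment for the primary search is a cost of following up only promising features. A vanishing share of the budget, spent at random, removes it. It also removes the need for a guess of $f_{00}$, for a stable selection rule, and for assumptions on dependence in the primary study.

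The proposal does not dominate that of \cite{HBB} on every data set. It may make no claims when follow-up signals are common or the confirmed candidates are few, and the controls are a small share of the budget only when $qR$ is large. Items 1 and 2 of Theorem 1 assume more about the follow-up study than \cite{HBB} does, while item 3 assumes less. Theorems 1 and 4 hold in finite samples, but Theorems 2 and 3 are asymptotic and evaluate power under independence. We have not treated claims about the direction of an effect.

\appendix
\section{Proof of Theorem 1}

\begin{lemma}\label{inv}
If $S$ is a sum of independent variables with values in $[0,1]$ and $E(S)=\mu>0$, then $E\prod_{i=1}^L(S+i)^{-1}\le\mu^{-L}$ for every integer $L\ge1$.
\end{lemma}
{\bf Proof.} By convexity, $(1-x)^X\le1-xX$ for $X\in[0,1]$ and $x\in(0,1)$. Hence $E(1-x)^S\le e^{-\mu x}$. By the beta integral,
$$E\prod_{i=1}^L\frac1{S+i}=\int_0^1\frac{x^{L-1}E(1-x)^S}{(L-1)!}\,dx\le\int_0^\infty\frac{x^{L-1}e^{-\mu x}}{(L-1)!}\,dx=\mu^{-L}.$$

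\medskip
Let $\Lambda$ be the inflation factor of the item under consideration, and put $b=q/\Lambda$ and $x_r=br/K$. The claims are the candidates with $\max(P_{2j},s)\le x_R$, where $R$ is the largest $r\ge0$ such that at least $r$ candidates have $\max(P_{2j},s)\le x_r$. Put
$$\lambda_j=\frac{F_j(s)}s,\qquad \lambda=\frac1m\sum_{j=1}^m\lambda_j.$$

{\bf Proof of items 1 and 2.} Condition on $\mathcal D$, $\mathcal C$ and the follow-up $p$-values of the controls. This fixes $\mathcal R_1$ and $b$. It leaves the law of $(P_{2j})_{j\in\mathcal R_1}$ unchanged, since the candidates lie in other blocks.

Fix $j\in\mathcal R_1\setminus I_{11}$. Let $c_j=\lambda_j$ if $j\in I_{01}$, and $c_j=1$ otherwise. Then $F_j(x)\le c_jx$ for all $x\ge s$. Summing over the $r\le K$ with $x_r\ge s$ and $F_j(x_r)>0$, the conditional contribution of $j$ to the FDR is
$$\sum_r\frac{F_j(x_r)}r\Pr(R=r\mid P_{2j}\le x_r)\le\frac{bc_j}K\sum_r\Pr(R=r\mid P_{2j}\le x_r).$$
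The event $\{R\le r-1\}$ is increasing in the follow-up $p$-values of the candidates. By PRDS, each term of the last sum after the first is therefore at most
$$\Pr(R\le r\mid P_{2j}\le x_r)-\Pr(R\le r-1\mid P_{2j}\le x_{r-1}),$$
so that sum is at most one. Hence the conditional FDR is at most $(b/K)\sum_{j\in\mathcal R_1\setminus I_{11}}c_j$.

In item 1, $\lambda_j\ge F_j(1)=1$ for all $j$. Since there are at most $K$ candidates and all have $P_{1j}\le t$,
$$FDR\le E\Big[b\Big(1+\frac1K\sum_{j\in I_{01}}(\lambda_j-1)\mathbf I[P_{1j}\le t]\Big)\Big].$$
The selection rule no longer appears. The variable $b$ is a function of $(\mathcal C,P_2)$, so it is independent of $P_1$. As $\Pr(P_{1j}\le t)\le K/m$ for $j\in I_{01}$,
$$FDR\le E(b)\Big(1+\frac1m\sum_{j\in I_{01}}(\lambda_j-1)\Big)\le\lambda E(b).$$
Each feature is a control with probability $n/m$. So $C$ is a sum over blocks of independent Bernoulli variables, with $E(C)=ns\lambda$. Lemma \ref{inv} gives $E(1/\hat\lambda)\le1/\lambda$, and hence $FDR\le q$.

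In item 2 we use instead
$$\sum_{j\in\mathcal R_1\setminus I_{11}}c_j\le K+\sum_{j\in I_{01}}\lambda_j\mathbf I[P_{1j}\le t],$$
which gives $FDR\le(1+\lambda)E(b)$. If $\lambda=0$ we are done, since $b\le q$. Otherwise apply Jensen's inequality to the increasing concave function $y/(1+y)$ at $y=1/\hat\lambda$. This gives $E(b)\le q/(1+\lambda)$.

\medskip
{\bf Proof of item 3.} Let $W_j=1/\max(P_{2j},s)$ and $W=\sum_{j=1}^mW_j$. If $j$ is claimed, then $1/R\le qW_j/(K\Lambda)$.

If $j$ is null in the follow-up study, then $E(W_j)\le1+\log(1/s)\le\Lambda/2$. Since $\mathcal R_1$ is independent of $P_2$ and has at most $K$ elements, such features contribute at most $q/2$ to the FDR.

The features in $I_{01}$ contribute at most
$$\frac q{2K}\,E\Big[\frac{ns}{1+C^*}\sum_{j\in I_{01}}W_j\mathbf I[P_{1j}\le t]\Big].$$
Given $P_2$, the sum has mean at most $tW$ and is independent of $C^*$. Also given $P_2$, $C^*$ is a sum over blocks of independent variables in $[0,1]$, with mean $nsW/m$. By Lemma \ref{inv}, the display is at most $qtm/(2K)=q/2$.

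\section{Proof of Theorem 2}

Put $\theta=(1-\kappa)/\kappa$. We begin with two consequences of (\ref{regime}). When concave functions converge to a differentiable limit, so do their derivatives. Since $N/K=\epsilon A(t)/t$, for every $u>0$,
\begin{equation}\label{dens}
\frac KN\,\epsilon a(ut)=\frac{t\,a(ut)}{A(t)}\to\kappa u^{\kappa-1}.
\end{equation}
Next, $A(ut)\ge ut$ for large $m$ gives $\limsup t/A(t)\le u^{\kappa-1}$ for every $u$. Hence $t/A(t)\to0$, that is, $\epsilon=o(N/K)$. In particular $\epsilon\to0$.

\medskip
{\bf Proof of item 1.} Let $\Gamma=\min(1,R_{11}/N)$. The number of signals with $P_{1j}\le t$ is binomial with mean $N$. Given the past, each extra feature is a signal with probability at most $\epsilon a(t)/(1-\epsilon)=O(N/K)$, so the extra features contain $o(N)$ signals on average. Thus the power is at most $E(\Gamma)+o(1)$, and it is enough to consider those $m$ with $h>q$.

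Let $\varphi^*$ attain the maximum that defines $h$. Fix $\eta\in(0,1)$, and put $\varphi=(1-\eta)\varphi^*$ and $\delta=\varphi N/K$. By (\ref{dens}), for large $m$,
\begin{equation}\label{three}
\delta\le\epsilon a(t),\qquad \frac\delta{1-\epsilon}\le\varphi^*\frac NK,\qquad 1-\epsilon-\delta\ge l_{00}+\frac{\eta(1-l_{00})}2.
\end{equation}

{\it A second model.} Let the features be independent, with the following joint density for the class of a feature and its $p$-values $(x,y)$:
$$\begin{array}{ll}
I_{00}:\ 1-\epsilon-\delta,\qquad & I_{10}:\ \min(\epsilon a(x),\delta),\\[2pt]
I_{01}:\ \delta g(y), & I_{11}:\ (\epsilon a(x)-\delta)_+\,g(y).
\end{array}$$
The total mass is one. Given the classes, all $p$-values are independent, the null ones are uniform, and the others have non-increasing densities. By (\ref{three}), $f_{00}\ge l_{00}$ with probability tending to one. So a valid strategy has FDR at most $q+o(1)$ in this model.

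{\it Comparison of the models.} Let $H_j$ indicate that $j$ is non-null in the follow-up study. In both models $P_{1j}$ has density $d(x)=1-\epsilon+\epsilon a(x)$, and the law of $P_{2j}$ given $(P_{1j},H_j)$ is the same. The probability of $H_j=1$ given $P_{1j}=x$ is $\epsilon a(x)/d(x)$ in the first model and $\max(\epsilon a(x),\delta)/d(x)$ in the second.

By (\ref{three}), the two conditional laws of $(H_j,P_{2j})$ coincide for $x\le t$. For $x>t$, the second is at least $1-\delta/(1-\epsilon)\ge1-\varphi^*N/K$ times the first.

Let $\mathcal T$ consist of $P_1$, the randomization of the strategy, and $(H_j,P_{2j})$ for the features followed up. Multiplying the conditional laws in the order of observation shows that the law of $\mathcal T$ in the second model is at least $(1-\varphi^*N/K)^n$ times its law in the first.

In the second model, the probability given $\mathcal T$ that a followed-up feature $j$ is outside $I_{11}$ is
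$$\ell_j=1\ \text{ if }H_j=0,\qquad \ell_j=\min\Big(1,\frac\delta{\epsilon a(P_{1j})}\Big)\ \text{ if }H_j=1.$$
Let $Y$ be the average of $\ell_j$ over the claims, with $Y=0$ if there are none. It is a non-negative function of $\mathcal T$, and its mean in the second model is the FDR there. Therefore, with the expectation taken in the first model,
\begin{equation}\label{change}
(1-\varphi^*N/K)^nE(Y)\le q+o(1).
\end{equation}

{\it A lower bound on $Y$.} We now work in the first model, where $H_j=1$ exactly for the signals. Since $\ell_j=1$ for the other features, $Y$ is at least the average of $\ell_j$ over the true claims, if there are any. For a signal, $\ell_j\ge\varphi\psi(P_{1j})$, where
$$\psi(x)=\frac{A(t)}{t\,a(\min(x,t))}$$
is non-decreasing and at most $1/\kappa+o(1)$.

Let $X_1\le X_2\le\cdots$ be the primary $p$-values of the signals, and let $M_k$ be the average of $\psi(X_1),\ldots,\psi(X_k)$. Then $M_k$ is non-decreasing in $k$, and $Y\ge\varphi M_k$ whenever $R_{11}\ge k\ge1$.

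The number of $X_i$ below $ut$ is $(u^\kappa+o_P(1))N$. By (\ref{dens}) and monotonicity, $\psi(X_{\lceil vN\rceil})\to v^\theta/\kappa$ in probability for each $v\in(0,1)$. Using upper and lower Riemann sums, for each $\gamma\in(0,1)$,
$$M_{\lceil\gamma N\rceil}\to\frac1\gamma\int_0^\gamma\frac{v^\theta}\kappa\,dv=\gamma^\theta\quad\text{in probability.}$$
Applying this on an arbitrarily fine finite grid of values of $\gamma$ gives $E(Y)\ge\varphi[E(\Gamma^\theta)-o(1)]$. By (\ref{change}), and since $h>q$,
$$E(\Gamma^\theta)\le\frac q{(1-\eta)h}+o(1).$$
If $\theta\ge1$ then $E(\Gamma)\le[E(\Gamma^\theta)]^{1/\theta}$, and if $\theta<1$ then $E(\Gamma)\le E(\Gamma^\theta)$. Letting $\eta\to0$ proves item 1.

\medskip
{\bf Proof of item 2.} For $n\ge1$ and $0\le\varphi\le K/N$,
\begin{equation}\label{ebound}
\varphi(1-\varphi N/K)^n\le\varphi e^{-n\varphi N/K}\le\frac K{enN}.
\end{equation}
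So if $n>\lceil K/(qN)\rceil$, we may reduce $n$ to this value and keep $\Pi=1$. We therefore assume $n=O(K/N)$.

Let $Q=\min(1,q/h)$, which is at least $q$. Put $(\gamma,\xi)=(Q^{1/\theta},1)$ if $\theta\ge1$, and $(\gamma,\xi)=(1,Q)$ otherwise. Then $\xi\gamma=\Pi$, $\xi\gamma^\theta=Q$, and $\gamma$ is bounded away from zero.

Fix $\eta\in(0,1/2)$. Follow up all features with $p_{1j}\le t$, and $n$ controls drawn uniformly with replacement. Let
$$D=\{j:\ p_{1j}\le\gamma^{1/\kappa}t,\ p_{2j}\le s\}.$$
Claim $D$ if all of the following hold, and otherwise claim nothing:
\begin{enumerate}
\item[(a)] no control has $p_{2j}\le s$;
\item[(b)] $|D|\ge(1-\eta)\gamma N$, and at most $2(K+N)$ features have $p_{1j}\le t$;
\item[(c)] at most $\kappa\eta N/(1-\eta)$ features have $(1-\eta)t<p_{1j}\le t$ and $p_{2j}\le s$;
\item[(d)] an independent coin with success probability $(1-2\eta)^3\xi$ succeeds.
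\end{enumerate}

{\it Power.} Condition (a) fails with probability at most $n(s+\epsilon)\to0$. The set $D$ contains $(\gamma+o_P(1))N$ signals, and the number of features with $P_{1j}\le t$ is binomial with mean at most $K+N$. The count in (c) is $(1-(1-\eta)^\kappa+o_P(1))N$, and $1-(1-\eta)^\kappa<\kappa\eta/(1-\eta)$. So (a)--(c) hold with probability tending to one, and the power is at least $(1-2\eta)^3\Pi-o(1)$.

{\it Validity.} Take any configuration in the definition of validity. By (b), and conditioning on $P_1$, the features that are null in the follow-up study contribute at most
$$\frac{2(K+N)s}{(1-\eta)\gamma N}=o(1)$$
to the FDR.

For the impostors, condition on $P_2$. Let $J$ be the number of $j\in I_{01}$ with $P_{2j}\le s$, and now put $\varphi=Jt/N$, so that $\varphi\le(1-l_{00})K/N$. Event (a) is conditionally independent of $P_1$, and has probability at most $(1-J/m)^n=(1-\varphi N/K)^n$. The mean of $|D\cap I_{01}|$ is $\varphi\gamma^{1/\kappa}N$. Hence the conditional contribution of the impostors is at most
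\begin{equation}\label{imp}
(1-2\eta)^3\xi\cdot\frac{\gamma^\theta}{1-\eta}\cdot\varphi(1-\varphi N/K)^n.
\end{equation}

If $\varphi\le\kappa/(1-2\eta)$, then $(1-2\eta)\varphi$ is in the range that defines $h$. So $\varphi(1-\varphi N/K)^n\le h/(1-2\eta)$, and (\ref{imp}) is at most $(1-2\eta)Qh\le(1-2\eta)q$.

If $\varphi>\kappa/(1-2\eta)$, the count in (c) is at least a binomial variable with mean $\varphi\eta N>\kappa\eta N/(1-2\eta)$. By Chebyshev's inequality, (c) then has probability $O(1/N)$, uniformly in $\varphi$.

Thus $FDR\le(1-2\eta)q+o(1)$ uniformly over configurations, and the strategy is valid for all large $m$. Letting $\eta\to0$ slowly with $m$ proves item 2.

\medskip
{\bf Proof of item 3.} The reduction of $n$ above preserves $\limsup K/(enN)<q$. Use the same strategy with $\gamma=1$ and without (c) and (d). Its power tends to one.

The bound for the follow-up nulls, and the bound (\ref{imp}) without the probability of the coin, used only the standing assumptions and not the value of $f_{00}$. (The mean of $|D\cap I_{01}|$ is now at most $\varphi N$.) By (\ref{ebound}),
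$$FDR\le\frac K{(1-\eta)enN}+o(1).$$
For a small fixed $\eta$, this is below $q$ for all large $m$.

\section{Proof of Theorem 3}

Let $\omega=\log(K/N)\to\infty$. If $|\log(yK/N)|=O(\log\omega)$, the normal quantile satisfies $\Phi^{-1}(y)=-\sqrt{2\omega}+o(1)$. For such $y$, $G(y)=\pi+o(1)$.

\medskip
{\bf Proof of item 1.} Let $\mathcal F$ be the set followed up, and let $\rho(x)=\epsilon a(x)/(1-\epsilon+\epsilon a(x))$. This function is non-increasing, and $\rho(t)=O(N/K)$ by (\ref{dens}).

Given $P_1$, the event $j\in\mathcal F$ is independent of the class and the follow-up $p$-value of $j$. So the expected number of signals in $\mathcal F$ is
$$E\sum_{j\in\mathcal F}\rho(P_{1j})\le E\sum_{j:P_{1j}\le t}[\rho(P_{1j})-\rho(t)]+\rho(t)E|\mathcal F|\le N+\rho(t)(E|\mathcal F|-K),$$
which is at most $N+o(N)$. In particular $E(R-R_{11})\le qE(R_{11})/(1-q)=O(N)$.

Let $y_0=\omega N/K$, fix $\eta\in(0,1)$, and cover the true claims by three groups.
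\begin{itemize}
\item Those with $P_{2j}\le y_0$ have expected number at most $(N+o(N))G(y_0)=(\pi+o(1))N$.
\item Those with $P_{1j}\le\eta t$ have expected number at most $(\eta^\kappa+o(1))N$.
\item For any other feature in $\mathcal F$, the odds of being a signal given all the observed data are at most $\epsilon a(\eta t)g(y_0)/(1-\epsilon)$. This is $O(1/\omega)$, by (\ref{dens}) and $g(y_0)\le1/y_0$. So the remaining true claims have expected number $O(1/\omega)E(R-R_{11})=o(N)$.
\end{itemize}
Letting $\eta\to0$ proves item 1.

\medskip
{\bf Proof of item 2.} Let $y_1=\max(s,N/(K\omega^2))$, so that $G(y_1)\ge\pi-o(1)$. In items 1 and 2 of Theorem 1, $E(C)\le n(s+\epsilon)$ gives $\Lambda=O_P(1)$. In item 3, $E(C^*)\le n[s(1+\log(1/s))+\epsilon]$ gives $\Lambda=O_P(\log(1/s))$. In each case the assumptions imply $K\Lambda y_1=o_P(N)$.

Fix $\eta\in(0,1)$. The number of features with $P_{1j}\le(1-\eta)t$ is $(1-\eta+o_P(1))K$. With probability tending to one, all of them except the controls are therefore candidates. Each is a control with probability $n/m\to0$. Hence the number $Z$ of signals among the candidates with $P_{2j}\le y_1$ satisfies
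$$Z\ge[(1-\eta)^\kappa\pi-o_P(1)]N.$$
These $Z$ features have $r$-values at most $K\Lambda y_1/Z$, so they are all claimed if $Z\ge K\Lambda y_1/q$. Consequently $R_{11}\ge Z-K\Lambda y_1/q=Z-o_P(N)$. Since $R_{11}\ge0$, the power is at least $(1-\eta)^\kappa\pi-o(1)$. Letting $\eta\to0$ completes the proof.

\section{Proof of Theorem 4}

Keep $\lambda_j$ and $\lambda$ from Appendix A. Concavity gives $F_j(x)\ge x$, with equality for the follow-up nulls. Put
$$\beta_j=\frac{F_j(s)-s}{1-s}=\frac{s(\lambda_j-1)}{1-s}\in[0,1].$$
Then $\Pr(P_{2j}>s)=(1-\beta_j)(1-s)$. By concavity, the slope of $F_j$ on $[0,s]$ is at least $(1-F_j(s))/(1-s)=1-\beta_j$. So the law of the censored $P_{2j}$ is a mixture, with weight $1-\beta_j$ on the law of a censored uniform variable and weight $\beta_j$ on some law on $[0,s]$.

Condition on $\mathcal D$, $\mathcal C$ and the follow-up $p$-values of the controls, which fixes $\mathcal R_1$ and $b$. The censored $p$-values of the candidates are independent. We may therefore generate them by first drawing independent indicators $B_j$ of the second component, with $\Pr(B_j=1)=\beta_j$.

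Given the indicators, the inputs of the follow-up procedure are independent, and those with $B_j=0$ are censored uniform variables. Regard these as its nulls. The expected proportion of its discoveries with $B_j=0$ is then at most $b$, and withholding the whole list on some event cannot increase it.

A false replicability claim with $B_j=1$ must belong to $I_{01}$, since $\beta_j=0$ for the follow-up nulls. Whenever claims are made, $R\ge Ks/[(1-s)Lb]$. So the conditional FDR is at most
$$b+\frac{(1-s)Lb}{Ks}\sum_{j\in I_{01}}\beta_j\mathbf I[P_{1j}\le t]=b\Big(1+\frac LK\sum_{j\in I_{01}}(\lambda_j-1)\mathbf I[P_{1j}\le t]\Big).$$
As in Appendix A, $b$ is independent of $P_1$, and $C$ is a sum of independent Bernoulli variables with total mean $ns\lambda$. Lemma \ref{inv} gives $E(b)\le q\lambda^{-L}$. By Bernoulli's inequality,
$$FDR\le q\lambda^{-L}[1+L(\lambda-1)]\le q.$$

\end{document}
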